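# Troubleshooting with unreliable actions: exact approximation thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Vomlelová and Vomlel proved that troubleshooting with dependent actions is NP-hard, both for a single fault and for independent faults. We determine exactly how well these tasks can be approximated when there are no questions and no action removes a fault with probability greater than $\delta<1$. Unless P = NP, the threshold for polynomial-time approximation is

- $4/(1+\sqrt{1-\delta})^2$ for a single fault,
- $\frac1\delta\ln\frac1{1-\delta}$ for independent faults,
- $\frac2\delta\ln\frac1{1-\delta}$ for faults that are independent given a hidden common cause.

In each case a deterministic algorithm comes arbitrarily close to the threshold, and every smaller ratio is NP-hard. The first threshold is below the known ratio 4 for every $\delta<1$, and the first two tend to 1 as $\delta\to0$. With a bounded number of noisy questions about the fault or the hidden cause, we obtain the second ratio for a single fault and the third for a common cause.

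## 1 Introduction

A troubleshooting model consists of *faults* $F_1,\dots,F_n$ and *actions* $A_1,\dots,A_m$. Action $A_a$ costs $c_a>0$. If $F_i$ is present, $A_a$ removes it with *success probability* $q_{ai}$. The device works when no fault remains. At any moment we may give up and call service at cost $c_{CS}>0$. A model may also contain *questions*, which we postpone to Section 4. A small example comes first.

### 1.1 Pump example

Table 1 describes a pump with two faults and two actions. Let $c_{CS}=10$.

| Action | $c_a$ | $F_1$: `Blocked filter` | $F_2$: `Air in the line` |
|---|---|---|---|
| $A_1$: `Flush the pump` | 3 | 0.5 | 0.5 |
| $A_2$: `Clean the filter` | 2 | 0.8 | 0 |

Table 1: Costs and success probabilities

Suppose we try $A_1$, then $A_2$, and then call service. If exactly one fault is present, each with probability $1/2$, the expected cost is $3+0.5\cdot2+0.3\cdot10=7$. If both are present, it is $3+0.75\cdot2+0.55\cdot10=10$.

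The actions here are *dependent*, since $A_1$ addresses more than one fault. They are also *unreliable*, since no success probability exceeds $0.8$. Dependence makes troubleshooting hard. We shall see that reliability determines how hard.

### 1.2 Troubleshooting task specification

Throughout the paper
$$q_{ai}\le\delta\quad\text{for all }a,i,\qquad 0<\delta<1.$$
The $mn$ events "$A_a$ would remove $F_i$" are independent of each other and of the faults. Each action can be performed at most once. After an action we learn only whether the device works. All input numbers are rational.

The faults are generated by a hidden variable $H$ with $p(H=h)=w_h$. Given $H=h$, they are independent, and $F_i$ is present with probability $p_{hi}$. For $x\in[0,1]^m$ put
$$z_i(x)=\prod_a(1-q_{ai}x_a),\qquad u_h(x)=1-\prod_i\bigl(1-p_{hi}z_i(x)\bigr),\qquad u(x)=\sum_h w_hu_h(x).$$
We identify a set of actions with its indicator vector $x$. Then $u(x)$ is the probability that the device is faulty after these actions.

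**Definition 1** A *troubleshooting sequence* $\mathbf s=(a_1,\dots,a_k)$ is a list of distinct actions, performed until the device works and followed, if necessary, by calling service. Its *expected cost of repair* is
$$ECR(\mathbf s)=\sum_{j=1}^k c_{a_j}\,u(\{a_1,\dots,a_{j-1}\})+c_{CS}\,u(\{a_1,\dots,a_k\}).\tag1$$
The minimum over all sequences is denoted by $ECR^\star$.

It is customary to condition on the device being faulty at the start. This divides every ECR by $u(0)>0$ and does not affect ratios, so we omit it.

Let $f(t)$ be the value of $u$ on the longest prefix of $\mathbf s$ of cost at most $t$. Formula (1) is the integral of $f$ from $0$ to $c_{a_1}+\dots+c_{a_k}+c_{CS}$. Hence
$$ECR(\mathbf s)\ \ge\ \int_0^{c_{CS}}f(t)\,dt.\tag2$$

### 1.3 Various setups and their thresholds

We distinguish three setups.

- *Single fault:* the states of $H$ are the faults, $p_{ii}=1$, and $p_{hi}=0$ for $h\ne i$.
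- *Independent faults:* $H$ has one state.
- *Common cause:* $w_h$ and $p_{hi}$ are arbitrary tables in the input. This includes every explicitly listed distribution on sets of faults.

If each fault has one action of its own, the first two setups are solved by sorting [15, 16]. With dependent actions both are NP-hard, as shown by Vomlelová and Vomlel [16].

For a single fault, the greedy rule has approximation ratio 4 [7, 10]. Lín [12] showed that this is optimal, using the hardness of min-sum set cover [7]. The reductions in [12, 16] for dependent actions use success probabilities 0 and 1. For multiple faults, submodular ranking [1] gives a logarithmic ratio when the combinations of faults and outcomes are listed explicitly. We know of no earlier constant ratio for multiple faults with arbitrary dependent actions of bounded reliability. Exact thresholds depending on a success probability are known for a related problem, maximizing coverage with one fixed budget [4, 5].

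Put
$$r=\sqrt{1-\delta},\qquad L=\frac1\delta\ln\frac1{1-\delta}.$$

| Setup | $\rho(\delta)$ | $\delta\to0$ | $0.5$ | $0.9$ | $0.99$ | $\delta\to1$ |
|---|---|---|---|---|---|---|
| Single fault | $4/(1+r)^2$ | 1 | 1.37 | 2.31 | 3.31 | 4 |
| Independent faults | $L$ | 1 | 1.39 | 2.56 | 4.65 | $\infty$ |
| Common cause | $2L$ | 2 | 2.77 | 5.12 | 9.30 | $\infty$ |

Table 2: Approximation thresholds

**Theorem 1** *Consider troubleshooting without questions in any setup of Table 2.*

*(a) For every fixed $\varepsilon>0$ there is a deterministic polynomial algorithm that, given a model and a bound $\delta<1$ on its success probabilities, finds a sequence $\mathbf s$ with $ECR(\mathbf s)\le(1+\varepsilon)\rho(\delta)\,ECR^\star$.*

*(b) For every fixed rational $\delta\in(0,1)$, approximating $ECR^\star$ within any constant smaller than $\rho(\delta)$ is NP-hard, even if every success probability is $0$ or $\delta$.*

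In particular, the two setups of [16] behave differently. Without a bound on reliability a single fault admits the ratio 4, whereas independent faults admit no constant ratio unless P = NP.

Section 2 proves part (b) and Section 3 proves part (a). Section 4 treats questions and general fault distributions.

## 2 Complexity of approximate troubleshooting

In this section $\delta$ is fixed. We use the following result of Feige, Lovász and Tetali [7], which builds on Feige [6].

> **Gap set cover:** Let $\Lambda,\eta>0$ be constants. Given a family $\mathcal S$ of subsets of a set $X$ and an integer $K$, it is NP-hard to distinguish two cases. *Yes:* some $K$ sets cover $X$. *No:* for every $j\le\Lambda K$, any $j$ sets leave at least a fraction $(1-1/K)^j-\eta$ of $X$ uncovered.

We may assume that $K$ exceeds any prescribed constant, since otherwise exhaustive search decides the instance. By duplicating elements we may assume the same of $|X|$.

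### 2.1 Reduction

All three reductions are built from *blocks*. A block is a set of faults indexed by $X$. An action *applies* $S\in\mathcal S$ to a block if its success probability there is $\delta$ on $S$ and $0$ outside $S$.

In the Yes case, a *round* applies the $K$ sets of a fixed cover. A fault survives a round with probability at most $1-\delta$. The next lemma shows that in the No case $K$ actions achieve only about $e^{-\delta}$.

**Lemma 1** *For every constant $\eta>0$, gap set cover remains NP-hard with the following No case. For all $\xi\ge0$, after at most $\xi K/\delta$ actions are applied to a block, the average survival probability of its faults is at least $e^{-\xi}-\eta$. Different actions may apply the same set.*

*Proof.* Use gap set cover with error $\eta/2$ and with $\Lambda$ such that $e^{-\delta\Lambda}\le\eta$. The claim is trivial for $\xi>\delta\Lambda$.

Otherwise, let $j\le\xi K/\delta\le\Lambda K$ actions be applied. Keep each of their sets independently with probability $\delta$, and let $j'$ be the number kept. An element is left uncovered with probability equal to the survival probability of its fault. The average survival probability is therefore at least
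$$\mathbb E(1-1/K)^{j'}-\eta/2=(1-\delta/K)^j-\eta/2.$$
For large $K$ this is at least $e^{-\xi}-\eta$, uniformly in $\xi\le\delta\Lambda$. □

### 2.2 Single fault

As in [7], we use blocks with inverse-square weights. Fix a large integer $M$ and let $\eta=1/M$.

- There are blocks $s=1,\dots,M$. Block $s$ has probability $\frac1{s(s+1)}$, spread uniformly over its faults. We ignore the common normalizing factor $\frac{M+1}{M}$.
- For each block and each $S\in\mathcal S$ there are $1+\lceil\ln M/\ln(1/r)\rceil$ actions of cost 1 that apply $S$ to this block only.
- The penalty is $c_{CS}=2MK/\delta$.

The constants in $O(\cdot)$ below depend only on $\delta$.

**Lemma 2** *In the Yes case, $ECR^\star\le K\bigl(\frac{1+r}{1-r}\ln M+O(1)\bigr)$.*

*Proof.* Give round $j=0,1,\dots$ of block $s$ the key $sr^{-j}$. Perform all rounds with key at most $M$, in the order of their keys. The number of rounds with key at most $v$ is at most $\sum_jvr^j=v/(1-r)$.

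Consider a fault in block $s$. In each round count only one action that addresses it, which can only overestimate the cost. The fault is then removed in round $j$ with probability $\delta r^{2j}$. It survives all its rounds with probability at most $(s/M)^2$. Its expected cost divided by $K$ is thus at most
$$\sum_{j\ge0}\delta r^{2j}\frac{sr^{-j}}{1-r}+\frac{s^2}{M^2}\Bigl(\frac M{1-r}+\frac{2M}\delta\Bigr)=s\,\frac{1+r}{1-r}+O\Bigl(\frac{s^2}M\Bigr).$$
Multiply by $\frac1{s(s+1)}$ and sum over $s$. □

**Lemma 3** *In the No case, $ECR^\star\ge K\bigl(\frac4\delta\ln M-O(1)\bigr)$.*

*Proof.* Fix a sequence and $\theta\in[1,M]$. Among its first $\lfloor2\theta K/\delta\rfloor$ actions, let $\xi_sK/\delta$ belong to block $s$. Then $\sum_s\xi_s\le2\theta$. Since $\frac1{s(s+1)}=\int_s^{s+1}v^{-2}dv$, Lemma 1 gives
$$f(2\theta K/\delta)\ge\int_1^{M+1}v^{-2}e^{-\xi_{\lfloor v\rfloor}}\,dv-\frac1M .$$
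Minimization over $\xi\ge0$ shows that
$$v^{-2}e^{-\xi}+\frac{\xi}{\theta^2}\ \ge\ \begin{cases}\theta^{-2}\bigl(1+2\ln(\theta/v)\bigr)&\text{if }v\le\theta,\\ v^{-2}&\text{if }v\ge\theta.\end{cases}$$
Integrating over $v\in[1,M+1]$, we obtain
$$f(2\theta K/\delta)\ge\frac{3(\theta-1)-2\ln\theta}{\theta^2}+\frac1\theta-\frac1{M+1}-\frac{2\theta}{\theta^2}-\frac1M\ \ge\ \frac2\theta-\frac{3+2\ln\theta}{\theta^2}-\frac2M .$$
The integral of the right side over $\theta\in[1,M]$ is at least $2\ln M-7$. By (2), the ECR is at least $\frac{2K}\delta(2\ln M-7)$. □

**Theorem 2** *Theorem 1(b) holds for a single fault, even if all actions have cost 1.*

*Proof.* As $M\to\infty$, the ratio of the bounds in Lemmas 3 and 2 tends to $\frac4\delta\cdot\frac{1-r}{1+r}=\frac4{(1+r)^2}$. For each fixed $M$ the reduction is polynomial. □

### 2.3 Independent faults

Fix a large integer $\lambda$, which will be the expected number of faults. Put
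$$\eta=\frac1\lambda,\qquad \ell=\Bigl\lceil\frac{\ln\lambda+\ln\ln\lambda}{\delta L}\Bigr\rceil,\qquad \ell'=\frac{\ln\lambda-\ln\ln\lambda}{\delta}.$$
Note that $\ell'/\ell\to L$ as $\lambda\to\infty$. Since $1-\delta=e^{-\delta L}$, Section 2.1 gives the following.

**Lemma 4** *In the Yes case, a fault survives $\ell$ rounds with probability at most $1/(\lambda\ln\lambda)$. In the No case, the average survival probability in a block after at most $\ell'K$ actions is at least $(\ln\lambda-1)/\lambda$.*

**Theorem 3** *Theorem 1(b) holds for independent faults, even if all actions have cost 1 and all faults are equally probable.*

*Proof.* Take one block, with each fault present with probability $\lambda/|X|$. For each $S\in\mathcal S$ create $\ell$ actions of cost 1 that apply $S$. Let $c_{CS}=K\lceil\ell'\rceil$.

In the Yes case, the device is faulty after $\ell$ rounds with probability at most $1/\ln\lambda$. Hence $ECR^\star\le K(\ell+O(1))$.

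In the No case, after any set $x$ of at most $\ell'K$ actions the device works with probability
$$\prod_i\Bigl(1-\frac{\lambda z_i(x)}{|X|}\Bigr)\le e^{-(\ln\lambda-1)}=\frac e\lambda .$$
By (2), $ECR^\star\ge(1-e/\lambda)\ell'K$. The ratio of the two bounds tends to $L$. □

### 2.4 Common cause

The additional factor 2 comes from the order in which the causes are served. In the Yes case a typical cause is served halfway through the sequence. In the No case almost no cause is served before the end. This idea comes from hardness proofs for concurrent open shop scheduling [3, 13]. We need the main theorem of Guruswami and Lee [9].

> **Balanced coloring:** For all integers $d,k\ge2$ and every $\varepsilon>0$ there is $\beta>0$ with the following property. Given a $dk$-uniform hypergraph $(V,E)$ with probability measures $\mu$ on $V$ and $\nu$ on $E$, it is NP-hard to distinguish two cases. *Yes:* $V$ has a $k$-coloring in which every edge contains at least $d-1$ vertices of each color. *No:* for every $I\subseteq V$ with $\mu(I)\ge\varepsilon$, the edges contained in $I$ have measure at least $\beta$.

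Fix $d,k$ and a small $\varepsilon$. Let $R=dk$, and choose $N$ with $(1-\beta)^N\le\varepsilon$. Then choose $\lambda$ large, with $\eta,\ell,\ell'$ as in Section 2.3.

From one SAT formula produce both a hypergraph and a set cover instance, so that both are Yes instances or both are No instances. Discard edges of measure zero. For a *group* $g=(e_1,\dots,e_N)\in E^N$ let $\nu(g)=\prod_j\nu(e_j)$. The model is as follows.

- There is a block $(g,j,v)$ for every group $g$, index $j\le N$ and vertex $v\in e_j$. Its *weight* is $\nu(g)$. Let $D_v$ be the total weight of the blocks with last component $v$. Then $\sum_vD_v=NR$.
- The cause is $H=v$ with probability $\mu(v)$. Given $H=v$, each fault in a block $(g,j,v)$ is present with probability $\lambda\nu(g)/(D_v|X|)$. All other faults are absent.
- For every group $g$, tuple $(v_1,\dots,v_N)\in e_1\times\dots\times e_N$ and set $S\in\mathcal S$ there are $\ell$ actions of cost $\nu(g)$. Each applies $S$ to all $N$ blocks $(g,j,v_j)$.
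- The penalty is $c_{CS}=RK\lceil\ell'\rceil$.

Since $N$, $R$ and $\lambda$ are constants, the model has polynomial size.

**Lemma 5** *In the Yes case, $ECR^\star\le K\bigl(\frac{k+1}2(d+k-1)\ell+O(1)\bigr)$, where the constant does not depend on $\lambda$.*

*Proof.* Number the colors by decreasing measure. The expected number of the color of $H$ is then at most $(k+1)/2$.

Each color occurs in each edge at least once and at most $R-(k-1)(d-1)=d+k-1$ times. So for each group $g$ and color $i$, at most $d+k-1$ tuples of vertices of color $i$ suffice to reach all blocks $(g,j,v)$ with $v$ of that color. In phase $i=1,\dots,k$, perform $\ell$ rounds with each of these tuples, in every group. A phase costs at most $(d+k-1)\ell K$.

Given $H$, the expected number of faults is at most $\lambda$. By Lemma 4, the device is still faulty after the phase of the color of $H$ with probability at most $1/\ln\lambda$. In that event the total cost is $O(K\ln\lambda)$. □

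**Lemma 6** *In the No case, $ECR^\star\ge(1-5\varepsilon)R\ell'K$ for large $\lambda$.*

*Proof.* Consider any set of actions of total cost at most $(1-3\varepsilon)R\ell'K$. Call a block *light* if at most $\ell'K$ of these actions are applied to it. Let $D'_v$ be the total weight of the light blocks with last component $v$, and put
$$I=\Bigl\{v:\ D'_v\le\frac{\varepsilon D_v}{NR}\Bigr\}.$$

We claim that $\mu(I)<\varepsilon$. Suppose not. Then the groups with some $e_j\subseteq I$ have measure at least $1-\varepsilon$. The groups that have a light block $(g,j,v)$ with $v\in I$ have measure at most $\sum_{v\in I}D'_v\le\varepsilon$.

Hence groups of total measure at least $1-2\varepsilon$ have an index $j$ for which none of the $R$ blocks $(g,j,v)$ is light. An action of group $g$ is applied to exactly one of these $R$ blocks. So each such group has at least $R\ell'K$ actions in our set. The total cost is then at least $(1-2\varepsilon)R\ell'K$, a contradiction.

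Given $H=v\notin I$, Lemma 4 shows that the expected number of remaining faults is at least $\varepsilon(\ln\lambda-1)/(NR)$. Given $H$, the faults remain independently of each other, so for large $\lambda$ the device works with probability at most $\varepsilon$. Thus $f(t)\ge(1-\varepsilon)^2$ for all $t\le(1-3\varepsilon)R\ell'K$, and (2) completes the proof. □

**Theorem 4** *Theorem 1(b) holds for a common cause.*

*Proof.* As $\lambda\to\infty$, the ratio of the bounds in Lemmas 6 and 5 tends to
$$(1-5\varepsilon)\,\frac{2dk}{(k+1)(d+k-1)}\,L.$$
Take $d=k^2$ with $k$ large and $\varepsilon$ small. □

## 3 Search for a near-optimal sequence

All three algorithms allow actions to be performed fractionally, solve convex programs, and round the result. In this section $1/\varepsilon\ge2$ is a fixed integer. We prove ratios $(1+O(\varepsilon))\rho(\delta)$ with an absolute constant in $O(\cdot)$, which suffices.

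### 3.1 Fractional strategies

We regard an action performed to extent $y\in[0,1]$ as performed with probability
$$\pi(y)=\frac{1-(1-\delta)^y}{\delta}.$$
This imitates the exponential detection law of search theory [11]. The function $\pi$ is increasing, with $\pi(0)=0$, $\pi(1)=1$ and $\pi(y)\le Ly$. In particular $L\ge1$.

We apply $\pi$ to vectors coordinatewise and put $U_h=u_h\circ\pi$ and $U=u\circ\pi$. By $x_{-a}$ we denote $x$ with coordinate $a$ set to zero.

**Lemma 7 (Basic properties)**

*(i) The function $u$ is nonincreasing and concave in each single coordinate.*

*(ii) Multiplying all $p_{hi}$ by $\theta\in[0,1]$ multiplies $u(x)$ by a factor in $[\theta,1]$.*

*(iii) $u(x)\ge(1-\delta x_a)\,u(x_{-a})$.*

*(iv) For a single fault, $U$ is convex on $[0,1]^m$.*

*(v) If all $p_{hi}<1$, then $G_h=-\ln(1-U_h)$ is convex on $[0,1]^m$.*

*Proof.* A product of nonnegative affine functions of one variable is convex if their slopes all have the same sign. This gives (i). It also shows that $\theta\mapsto1-\prod_i(1-\theta p_{hi}z_i)$ is concave. This function is nondecreasing and vanishes at zero, so (ii) follows.

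Raising $x_a$ from 0 to 1 multiplies each $z_i$ by at least $1-\delta$. By (ii), it multiplies $u$ by at least $1-\delta$. Concavity in $x_a$ now gives (iii).

Since $q_{ai}\le\delta$, the function
$$1-q_{ai}\pi(y_a)=\Bigl(1-\frac{q_{ai}}\delta\Bigr)+\frac{q_{ai}}\delta(1-\delta)^{y_a}$$
is a nonnegative combination of exponentials, hence log-convex. So $\ln z_i(\pi(y))$ is convex in $y$. Composing it with the convex nondecreasing functions $e^t$ and $-\ln(1-p_{hi}e^t)$, $t\le0$, and summing over $i$ gives (iv) and (v). □

**Definition 2** A *fractional strategy* is a continuous, coordinatewise nondecreasing path $y:[0,\theta]\to[0,1]^m$ with $y(0)=0$. With $c=(c_1,\dots,c_m)$, its cost is
$$\Phi(y)=L\int_0^\theta U(y(\tau))\,d\bigl(c\cdot y(\tau)\bigr)+c_{CS}\,U(y(\theta)).$$
The infimum of $\Phi$ is denoted by $\Phi^\star$.

Raising the coordinates of an optimal sequence from 0 to 1, one after another, shows that
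$$\Phi^\star\le L\cdot ECR^\star.\tag3$$

### 3.2 Rounding

A *chain* is a list of vectors $0=y^0\le y^1\le\dots\le y^N$ in $[0,1]^m$. Its cost is
$$\Gamma(y)=L\sum_{k=0}^{N-1}c\cdot(y^{k+1}-y^k)\,U(y^k)+c_{CS}\,U(y^N).$$

**Lemma 8** *From a chain $y$ one can construct a sequence $\mathbf s$ with $ECR(\mathbf s)\le\Gamma(y)$, using polynomially many evaluations of $\pi$ and $u$.*

*Proof.* Put $x^k=\pi(y^k)$ and
$$\Psi(x)=\sum_{k=0}^{N-1}\sum_ac_a\,(x^{k+1}_a-x^k_a)\,u(x^k_{-a})+c_{CS}\,u(x^N).$$
From the definition of $\pi$,
$$x_a^{k+1}-x_a^k=(1-\delta x_a^k)\,\pi(y_a^{k+1}-y_a^k)\le(1-\delta x^k_a)\,L\,(y_a^{k+1}-y_a^k).$$
Lemma 7(iii) therefore gives $\Psi(x)\le\Gamma(y)$.

Fix an action $a$ and view $\Psi$ as a function of $(x_a^0,\dots,x_a^N)$. The terms with index $a$ are linear. The other terms are concave by Lemma 7(i).

The vector $(x_a^k)_k$ is the average, over $\xi\in(0,1]$, of the nondecreasing 0–1 vectors $(\mathbf 1[x_a^k\ge\xi])_k$. There are at most $N+1$ of these. By concavity, one of them can replace $(x_a^k)_k$ without increasing $\Psi$. Make such a replacement for every action in turn.

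Now $\emptyset=x^0\subseteq\dots\subseteq x^N$ are sets. Let $\mathbf s$ list the actions in the order in which they enter, breaking ties arbitrarily. An action $a\in x^{k+1}\setminus x^k$ is performed with probability at most $u(x^k)=u(x^k_{-a})$. Hence $ECR(\mathbf s)\le\Psi(x)$. □

### 3.3 Discretization

Let $c_{\min}$ be the smallest cost in the model, including $c_{CS}$. Then $ECR^\star\ge c_{\min}u(0)$. Define budgets
$$b_0=0,\qquad b_k=\varepsilon(1-\delta)c_{\min}(1+\varepsilon)^{k-1}\quad(k\ge1).$$
Since $L\le1/(1-\delta)$, we have $Lb_1\le\varepsilon c_{\min}$. The least $N_0$ with $b_{N_0}\ge\sum_ac_a$ is polynomial in the input size.

Let $P_N$ be the polytope of chains $y^0,\dots,y^N$ with $c\cdot y^k\le b_k$ for all $k$. For any chain put
$$V(y)=L\sum_{k=0}^{N-1}(b_{k+1}-b_k)\,U(y^k)+c_{CS}\,U(y^N).\tag4$$
The values $U(y^k)$ are nonnegative and nonincreasing in $k$. Summation by parts therefore gives, for $\beta\ge1$,
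$$c\cdot y^k\le\beta b_k\ \text{ for all }k\quad\Longrightarrow\quad\Gamma(y)\le\beta V(y).\tag5$$
Let $V^\star$ be the minimum of $V$ over all $y\in P_N$ and $0\le N\le N_0$.

**Lemma 9** $V^\star\le(1+\varepsilon)\Phi^\star+\varepsilon\,ECR^\star$.

*Proof.* Parametrize a fractional strategy so that $c\cdot y(\tau)=\tau$ on $[0,\theta]$. Let $N$ be least with $b_N\ge\theta$, and put $y^k=y(\min(b_k,\theta))$. This chain lies in $P_N$ and has the same penalty term as the path.

The term $k=0$ of the sum in (4) is at most $\varepsilon c_{\min}u(0)$. For $1\le k<N$ we have $b_{k+1}-b_k\le(1+\varepsilon)(b_k-b_{k-1})$. So term $k$ is at most $(1+\varepsilon)L\int_{b_{k-1}}^{b_k}U(y(\tau))\,d\tau$. Sum these bounds. □

We use the ellipsoid method in the following form [8, Section 4.3].

> **Convex minimization:** Consider a convex function on a full-dimensional rational polytope. Suppose its absolute value is at most exponential in a polynomial of the input size, and it can be evaluated to $b$ bits in time polynomial in $b$ and the input size. Then a feasible point with value within $2^{-b}$ of the minimum can be found in such polynomial time.

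*Remark.* The lower bound $c_{\min}u(0)$ on $ECR^\star$ has polynomial bit length. Polynomially many bits of precision, here and in Lemma 8, therefore keep the total numerical error below $\varepsilon\,ECR^\star$. We do not mention these errors again.

### 3.4 Single fault

For a single fault, bound (3) can be improved by spreading each action over an interval of time. We use a truncated form of the logarithmic spreading of Bansal, Batra, Farhadi and Tetali [2]. Here it is applied to an optimal sequence and serves only in the analysis.

**Lemma 10** *For a single fault, $\Phi^\star\le\frac4{(1+r)^2}\,ECR^\star$.*

*Proof.* Let $A_1,\dots,A_k$ be an optimal sequence. The coordinates of all other actions will stay at zero. Replace the service call by infinitely many dummy actions $j=k+1,k+2,\dots$, each with cost $c_j=\delta c_{CS}$ and success probability $\delta$ for every fault. Once reached, the dummy actions have expected total cost $c_{CS}$.

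Put $t_j=c_1+\dots+c_j$. Draw the fault $F_i$, and *mark* each $j$ independently with probability $q_{ji}$. If $J$ is the first marked index, then $\mathbb E\,t_J=ECR^\star$.

Let $y_j(\tau)$ be $\ln(\tau/t_j)/\ln(1/r)$, truncated to $[0,1]$. Let $y(\tau)$ be the resulting path of the real actions. Put
$$B_1(\tau)=L\sum_{j\le k}c_jy_j(\tau),\qquad B_2(\tau)=L\sum_{j>k}c_jy_j(\tau),\qquad B=B_1+B_2 .$$
For $0\le s<1$, we have $y_j(\tau)>s$ exactly when $t_j<\tau r^s$. These indices have total cost at most $\tau r^s$. Since $L=2\ln(1/r)/(1-r^2)$,
$$B(\tau)\le L\int_0^1\tau r^s\,ds=\frac{2\tau}{1+r}.\tag6$$

Let $W_1,W_2,\dots$ be independent of each other, of the fault and of the marks, with $p(W_j\le w)=(1-w^{-2})/\delta$ for $1\le w\le1/r$. Then
$$p(t_jW_j\le\tau)=\pi(y_j(\tau)),\qquad\mathbb EW_j=\frac2\delta\int_1^{1/r}w^{-2}\,dw=\frac2{1+r}.$$
Let $T$ be the minimum of $t_jW_j$ over the marked $j$. We have
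$$\mathbb ET\le\mathbb E\,t_JW_J=\frac2{1+r}\,ECR^\star.\tag7$$
Moreover, $p(T>\tau)=U(y(\tau))\,\sigma(\tau)$, where
$$\sigma(\tau)=\prod_{j>k}(1-\delta)^{y_j(\tau)}=e^{-B_2(\tau)/c_{CS}} .$$

The function $\sigma$ decreases continuously from 1 to 0. Stop the path $y$ at a random time $\Theta$ with $p(\Theta>\tau)=\sigma(\tau)$. Since $-c_{CS}\,d\sigma=\sigma\,dB_2$, the expected cost of the stopped path is
$$\int_0^\infty U(y(\tau))\,\sigma(\tau)\,(dB_1+dB_2)=\int_0^\infty p(T>\tau)\,dB(\tau)=\mathbb EB(T).$$
By (6) and (7), this is at most $\frac4{(1+r)^2}ECR^\star$. □

**Theorem 5** *Theorem 1(a) holds for a single fault.*

*Proof.* By Lemma 7(iv), $V$ is convex. Minimize it over $P_N$ for every $N\le N_0$, and round the best chain by Lemma 8. By (5) the resulting ECR is at most $V^\star$. Lemmas 9 and 10 give the ratio. □

### 3.5 Independent faults

Here and in Section 3.6 we first multiply all $p_{hi}$ by $1-\varepsilon$. By Lemma 7(ii), this changes every ECR by a factor in $[1-\varepsilon,1]$. Afterwards each $G_h$ is convex and bounded by $n\ln(1/\varepsilon)$.

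For independent faults, $U=1-e^{-G}$ need not be convex. We replace $1-e^{-G}$ by its tangent lines. For $\gamma\in[0,1]$ define the convex function
$$U^\gamma(y)=1-\gamma+\gamma\ln\gamma+\gamma\,G(y),\qquad\text{with }0\ln0=0 .$$

**Lemma 11** *We have $U^\gamma\ge U$. For every chain there are multiples $\gamma_0\le\dots\le\gamma_N$ of $\varepsilon^2$ in $[0,1]$ such that $U^{\gamma_k}(y^k)\le U(y^k)/(1-\varepsilon)$ for all $k$.*

*Proof.* With $g=1-U(y)$ we have
$$U^\gamma(y)-U(y)=g-\gamma+\gamma\ln(\gamma/g)\ge0.$$
If $g>1-\varepsilon$, choose $\gamma=1$. Then $U^\gamma(y)=-\ln g\le(1-g)/g\le U(y)/(1-\varepsilon)$.

Otherwise let $\gamma$ be $g$ rounded down to a multiple of $\varepsilon^2$. Then $U^\gamma(y)-U(y)\le\varepsilon^2\le\varepsilon U(y)$. The chosen $\gamma$ is nondecreasing in $g$, and hence along the chain. □

**Theorem 6** *Theorem 1(a) holds for independent faults.*

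*Proof.* For each $N\le N_0$ there are at most $(N+2)^{1/\varepsilon^2}$ nondecreasing lists $\gamma_0,\dots,\gamma_N$ of multiples of $\varepsilon^2$ in $[0,1]$. For each list, replace $U(y^k)$ by $U^{\gamma_k}(y^k)$ in (4), and minimize the resulting convex function over $P_N$.

By Lemma 11, the best chain found satisfies $V(y)\le V^\star/(1-\varepsilon)$. Round it by Lemma 8. Then (5), Lemma 9 and (3) give the ratio $(1+O(\varepsilon))L$. □

### 3.6 Common cause

With many causes we cannot enumerate tangents for each of them. Instead we make $U$ convex by averaging over scalings. For $0<\alpha\le1$ let $y^{(\alpha)}$ have coordinates $\min(1,y_a/\alpha)$, and define
$$\widehat U(y)=\int_0^1U(y^{(\alpha)})\,d\alpha .$$

**Lemma 12** *The function $\widehat U$ is convex, satisfies $\widehat U\le U$, and can be evaluated to $b$ bits in polynomial time.*

*Proof.* The inequality follows from $y^{(\alpha)}\ge y$.

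For convexity, fix $h$ and $t\in[0,1]$. The set $C=\{v\in[0,1]^m:U_h(v)\le t\}$ is compact and upward closed in the cube. It is convex by Lemma 7(v). Put
$$\alpha_{h,t}(y)=\max\{\alpha\in[0,1]:\ \alpha v\le y\text{ for some }v\in C\},$$
and $\alpha_{h,t}=0$ if $C$ is empty.

This function is concave. Indeed, a convex combination of $\alpha v$ and $\alpha'v'$ with $v,v'\in C$ equals the same combination of $\alpha$ and $\alpha'$ multiplied by a point of $C$.

Because $C$ is upward closed, $y^{(\alpha)}\in C$ holds exactly when $\alpha\le\alpha_{h,t}(y)$. Writing $U_h=\int_0^1\mathbf 1[U_h>t]\,dt$ and exchanging the integrals, we get
$$\widehat U(y)=\sum_hw_h\int_0^1\bigl(1-\alpha_{h,t}(y)\bigr)\,dt,$$
which is convex.

To evaluate $\widehat U$, discard $\alpha<2^{-b-1}$. Split the remaining range at the powers of two and at the values $y_a$. On a piece $[\alpha_0,\alpha_1]$, the integrand is an explicit polynomial expression in the quantities $(1-\delta)^{y_a/\alpha}$ with $y_a\le\alpha_0$.

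On the complex disc of radius $\alpha_1-\alpha_0$ around the midpoint of the piece, we have $|\alpha|\ge\alpha_0/2$. So the integrand is analytic there and bounded by $2^{\mathrm{poly}}$. On the piece itself, its Taylor series converges geometrically with ratio $1/2$. It suffices to compute polynomially many terms by truncated power series arithmetic and to integrate them. □

The choice of $\alpha$ below follows the slow-motion technique of Schulz and Skutella [14].

**Theorem 7** *Theorem 1(a) holds for a common cause.*

*Proof.* Let $\widehat V$ be (4) with $\widehat U$ in place of $U$. Minimize it over all $P_N$, $N\le N_0$. By Lemma 12 we obtain a chain $y$ with $\widehat V(y)\le V^\star$.

Let $y^{(\alpha)}$ be the chain obtained by scaling each vector of $y$, and put $\varphi(\alpha)=V(y^{(\alpha)})$. The function $\varphi$ is nonnegative and nondecreasing, and $\int_0^1\varphi=\widehat V(y)$. By (5), $\Gamma(y^{(\alpha)})\le\varphi(\alpha)/\alpha$.

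Let $M=1/\varepsilon$. Average this bound over $\alpha=j/M$, $j=1,\dots,M-1$, with weights $\frac{2j}{M(M-1)}$. We obtain
$$\min_j\Gamma(y^{(j/M)})\le\frac2{M-1}\sum_{j=1}^{M-1}\varphi(j/M)\le\frac{2M}{M-1}\int_0^1\varphi\le\frac{2V^\star}{1-\varepsilon}.$$
Round the best of these chains by Lemma 8. Lemma 9 and (3) give the ratio $(1+O(\varepsilon))\,2L$. □

This completes the proof of Theorem 1.

## 4 More general models

### 4.1 Questions

A question has a positive cost and an answer with an arbitrary distribution given $H$. Given $H$, the answers are independent of each other, of the faults, and of the effects of the actions. A strategy is now a tree that branches on the answers, and $ECR^\star$ is the minimum over all such trees. For a single fault this is the general model of [16].

**Theorem 8** *Let the number of questions and the number of their answers be bounded by a constant, and let all success probabilities be at most $\delta<1$. For every fixed $\varepsilon>0$, a strategy with ratio $(1+\varepsilon)L$ for a single fault, or $(1+\varepsilon)2L$ for a common cause, can be found in polynomial time.*

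By Theorem 4, the constant $2L$ is optimal unless P = NP.

*Proof.* The *skeleton* of a strategy is the tree formed by its questions and service calls. A strategy is a skeleton with a list of actions placed before each node, no action being repeated on a path. There are only constantly many skeletons.

For a node $\omega$, let $c_\omega$ be the cost of its question or service call. Let $\mathbf e_\omega$ be the answers leading to it, and put
$$u_\omega=\sum_hw_h\,p(\mathbf e_\omega\mid h)\,u_h,\qquad U_\omega=u_\omega\circ\pi.$$
A step at $\omega$ preceded by the set of actions $x$ is reached with probability $u_\omega(x)$. Each $u_\omega$ has the same form as $u$, so Lemmas 7 and 12 apply to it. For a common cause we first scale the $p_{hi}$ as in Section 3.5.

Enumerate the skeletons and a length $N_\omega\le N_0$ for each node. This gives polynomially many choices. Assign to node $\omega$ vectors $y^{\omega,0}\le\dots\le y^{\omega,N_\omega}$ in $[0,1]^m$. Here $y^{\omega,0}$ is the last vector of the parent, or zero at the root, and we require
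$$c\cdot(y^{\omega,k}-y^{\omega,0})\le b_k.$$
Define $V$, $\widehat V$, $\Gamma$ and $\Psi$ as sums over the nodes, with $u_\omega$ and $c_\omega$ in place of $u$ and $c_{CS}$. We check the three steps of Section 3.

*Discretization.* At each node of an optimal strategy, raise the listed actions one by one and discretize this path as in Lemma 9. The endpoint is preserved, so the vectors of neighboring nodes fit together. The additive error at $\omega$ is at most $\varepsilon c_{\min}U_\omega(y^{\omega,0})$. This is at most $\varepsilon$ times the expected cost that the optimal strategy incurs at $\omega$ and its list. Hence $V^\star\le((1+\varepsilon)L+\varepsilon)\,ECR^\star$.

*Scaling.* The increments of $y^{(\alpha)}$ are at most $1/\alpha$ times those of $y$. Summation by parts at each node gives $\Gamma(y^{(\alpha)})\le V(y^{(\alpha)})/\alpha$ for $0<\alpha\le1$.

*Rounding.* The inequality $\Psi\le\Gamma$ holds term by term. The function $\Psi$ is concave in the variables of any one action. Round these variables with the same threshold $\xi$ at all nodes, which leaves polynomially many candidates. The result is nondecreasing along every path, so no action is repeated. We obtain a strategy with ECR at most $\Gamma$.

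For a single fault, minimize the convex function $V$ and round. For a common cause, minimize $\widehat V$ and continue as in Theorem 7. □

### 4.2 Arbitrary fault distributions

Let $\kappa=(c_{CS}+\sum_ac_a)/c_{\min}$.

**Theorem 9** *Consider a model without questions, with success probabilities at most $\delta<1$ and an arbitrary joint distribution of faults, for example one given by a Bayesian network. Suppose we can sample the set of faults conditional on the device being faulty. For every fixed $\varepsilon>0$, a sequence with ratio $(1+\varepsilon)2L$ can be found with probability at least $2/3$, in time polynomial in the input size and $\kappa$.*

*Proof.* There are at most $(m+1)^m$ sequences. Given a nonempty set of faults, the expected cost of each lies in $[c_{\min},\kappa c_{\min}]$.

Draw $O(\kappa^2\varepsilon^{-2}m\ln(m+1))$ samples. By Hoeffding's inequality and a union bound, with probability at least $2/3$ the empirical distribution preserves the ECR of every sequence up to a factor $1\pm\varepsilon$. The empirical distribution is a common cause model with one state for each sample. Apply Theorem 7 and rescale $\varepsilon$. □

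## 5 Conclusions

For troubleshooting without questions we have found the approximation threshold at every reliability $\delta<1$, for a single fault, independent faults, and a common cause. For a single fault, the ratio 4 is approached only as actions become perfect. For multiple faults, bounded reliability makes a constant ratio possible. As the actions become weak, the first two thresholds tend to 1, while a common cause still costs a factor 2.

With a bounded number of questions, we have only placed the single fault threshold between $4/(1+r)^2$ and $L$. The algorithms do not cover an unbounded number of questions. They also rely on general convex minimization, and we have not tested them on real models.

## References

[1] Y. Azar and I. Gamzu. Ranking with submodular valuations. In *Proc. SODA*, 2011.

[2] N. Bansal, J. Batra, M. Farhadi, and P. Tetali. Improved approximations for min sum vertex cover and generalized min sum set cover. In *Proc. SODA*, 2021. arXiv:2007.09172.

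[3] N. Bansal and S. Khot. Inapproximability of hypergraph vertex cover and applications to scheduling problems. In *Proc. ICALP*, 2010.

[4] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. In *Proc. STACS*, 2021. arXiv:2010.00970.

[5] S. Dudycz, P. Manurangsi, J. Marcinkowski, and K. Sornat. Tight approximation for proportional approval voting. In *Proc. IJCAI*, 2020.

[6] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[7] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4):219–234, 2004.

[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[9] V. Guruswami and E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. In *Proc. SODA*, 2015. ECCC TR14-043.

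[10] H. Kaplan, E. Kushilevitz, and Y. Mansour. Learning with attribute costs. In *Proc. STOC*, 2005.

[11] B. O. Koopman. The theory of search III: The optimum distribution of searching effort. *Operations Research*, 5(5):613–626, 1957.

[12] V. Lín. Decision-theoretic troubleshooting: Hardness of approximation. *International Journal of Approximate Reasoning*, 55(4):977–988, 2014.

[13] S. Sachdeva and R. Saket. Optimal inapproximability for scheduling problems via structural hardness for hypergraph vertex cover. In *Proc. CCC*, 2013.

[14] A. S. Schulz and M. Skutella. Random-based scheduling: New approximations and LP lower bounds. In *Proc. RANDOM*, 1997.

[15] S. Srinivas. A polynomial algorithm for computing the optimal repair strategy in a system with independent component failures. In *Proc. UAI*, pages 515–522, 1995.

[16] M. Vomlelová and J. Vomlel. Troubleshooting: NP-hardness and solution methods. *Soft Computing*, 7(5):357–368, 2003.
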